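# A Short Proof of Convergent Dual Bounds by Aggregation for Set-Covering Problems with One Resource Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Inner Dual Approximation (2IDA) of Porumbel and Clautiaux bounds a set-covering linear program by forcing its dual values to be affine in the resource consumptions on each group of a partition. We consider feasible programs whose columns are the bounded integer vectors satisfying one two-sided resource constraint.

For this model we give a short proof that (i) the aggregated program and its pricing problem are exact, (ii) the tight constraints yield an upper bound that detects optimality, and (iii) both bounds reach the linear programming optimum under any sequence of group splits. All three facts follow from two identities for the optimal value of the pricing problem. No facets, bases or duality theorem are needed.

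## 1 Introduction

Column Generation (CG) handles a very large Linear Program (LP) by producing its columns on demand. The dual solutions met along the way are usually infeasible, and the lower bounds recovered from them can stay poor for many iterations.

Porumbel and Clautiaux [9, 10] designed 2IDA to obtain feasible dual solutions early. The method optimizes over a low-dimensional slice of the dual polytope, which gives a lower bound. It then keeps only the constraints that are tight at the solution found, which gives an upper bound. If a gap remains, it enlarges the slice.

The main result of [9] is the correctness of this method. It is spread over Propositions 1–4 of that paper and the convergence claim that opens its Section 3.4. Theorem 1 below collects all these statements.

Our proof studies a single function, the optimal pricing profit $\varphi$, and evaluates it twice. Its value on the slice gives both the aggregated model and its pricing problem. Its value at a slightly perturbed point gives all the properties of the upper bound, including the algorithm that computes it. The second evaluation is the main simplification: it replaces three separate arguments of [9], based on a separating facet, on the basic constraints of an optimum, and on tie-breaking in a dynamic program.

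Section 2 fixes the model and reviews related work. Section 3 proves the theorem. Sections 4 and 5 give short proofs of the two remaining propositions of [9], and Section 6 concludes. Appendix A contains two examples that explain the form of the statement.

## 2 Context and Literature Review

### 2.1 Set-Covering Models with a Resource Constraint

The elements $i\in I=[1..n]$ have integer demands $b_i>0$, resource consumptions $w_i\ge0$ and integer multiplicity bounds $u_i\geq 1$. The set of *configurations* is

$$
\mathcal A=\{\mathbf a\in\mathcal B:\ C^-\le \mathbf w^\top\mathbf a\le C^+\},
\qquad\text{where }\ \mathcal B=\{\mathbf a\in\mathbb Z^n:\ \mathbf 0\le\mathbf a\le\mathbf u\}. \tag{2.1}
$$

The model of [9, §2.1] has $\mathbf u=\mathbf b$. We assume that the covering problem is feasible, that is, every element occurs in some configuration. The dual of its LP relaxation is

$$
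\mathrm{OPT}=\max_{\mathbf y\in\mathcal P}\mathbf b^\top\mathbf y,\qquad
\mathcal P=\{\mathbf y\ge\mathbf 0:\ \varphi(\mathbf y)\le1\},\qquad
\varphi(\mathbf y)=\max_{\mathbf a\in\mathcal A}\mathbf a^\top\mathbf y. \tag{2.2}
$$

By feasibility, $\mathcal P\subseteq[0,1]^n$, so $\mathcal P$ is compact.

The *pricing problem* asks for a configuration attaining $\varphi(\mathbf y)$. Let $F(c,i)$ be the best profit of a vector of $\mathcal B$ supported on $[1..i]$ and consuming exactly $c$, or $-\infty$ if there is none. Fixing the $i$th coordinate gives the usual knapsack recursion

$$
F(c,i)=\max_{r\in[0..u_i]}\big(F(c-rw_i,\,i-1)+ry_i\big),\qquad
\varphi(\mathbf y)=\max_{C^-\le c\le C^+}F(c,n). \tag{2.3}
$$

### 2.2 Aggregation, Tight Columns and Perturbation

The LP (2.2) goes back to Gilmore and Gomory [8]. Its dual space has been restricted by dual-optimal inequalities [2] and by dynamic constraint aggregation [6]. The groupwise affine restriction, the use of extreme cardinalities and the lexicographic pricing studied below are all due to Porumbel and Clautiaux. Our statement numbers and comparisons refer to their preprint [9]. We have not examined the proofs in the revised journal version [10], and we know of no other proof.

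Our tools are classical. Proposition 1 is a two-stage maximization in the manner of Bellman [1]. Proposition 2 is the finite case of Danskin's formula for the derivative of a maximum [4], obtained by a perturbation of the kind used by Charnes [3]. Working with tight columns is the idea of the primal-dual method [5], and dividing prices by their pricing value is the idea of Farley's bound [7]. An equivalent perturbation appears in [9, §3.5.2], as a big-$M$ pricing objective. Our contribution is the arrangement of the proof, in which this perturbation also proves the bounding results. The two propositions are proved from scratch.

## 3 Correctness of the Iterative Inner Dual Approximation

### 3.1 The Aggregated Model and Its Pricing Problem

Let $G=\{I^1,\dots,I^k\}$ be a partition of $I$. A superscript $j$ restricts a vector to $I^j$. Given $\theta=(\alpha^j,\beta^j)_{j\le k}\in\mathbb R^{2k}$, define $\mathbf y(\theta)$ by

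$$y_i=\alpha^jw_i+\beta^j\qquad(i\in I^j).$$

These vectors form a linear subspace $V_G$, which contains $\mathbf 1$ and $\mathbf w$.

**Definition 1.** A *block* of group $j$ is an integer vector $\mathbf a^j$ with $\mathbf 0\le\mathbf a^j\le\mathbf u^j$. Its consumption is $c_a^j=(\mathbf w^j)^\top\mathbf a^j$ and its cardinality is $N_a^j=\mathbf 1^\top\mathbf a^j$. Let $R^j$ be the set of consumptions of blocks. For $c\in R^j$, let $N^-(j,c)$ and $N^+(j,c)$ be the least and greatest cardinality of a block of consumption $c$. Put

$$\mathcal A_G=\big\{\mathbf a\in\mathcal A:\ N_a^j\in\{N^-(j,c_a^j),\,N^+(j,c_a^j)\}\text{ for all }j\big\}.$$

In [9], $N^\pm$ is defined using only blocks that occur in configurations. This gives the same $\mathcal A_G$, because any block of a configuration can be replaced by any other block of equal consumption.

Write $w^j_{\min}$ and $w^j_{\max}$ for the extreme consumptions of the elements of $I^j$. The *aggregated model* [9, (3.5)] is

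$$
\begin{aligned}
\mathrm{lb}_G=\max\ \ &\mathbf b^\top\mathbf y(\theta)\\
\text{s.t.}\ \ &\textstyle\sum_j\big(c_a^j\alpha^j+N_a^j\beta^j\big)\le1 &&\forall\,\mathbf a\in\mathcal A_G,\\
&w^j_{\min}\alpha^j+\beta^j\ge0,\quad w^j_{\max}\alpha^j+\beta^j\ge0 &&\forall\,j\in[1..k].
\end{aligned} \tag{3.1}
$$

The sum in the first constraint is just $\mathbf a^\top\mathbf y(\theta)$. Finally, let

$$p_j(c)=\alpha^jc+\max\{\beta^jN^-(j,c),\ \beta^jN^+(j,c)\}.$$

**Proposition 1.** *For every $\theta$, the value $\varphi(\mathbf y(\theta))$ is attained in $\mathcal A_G$, and*

$$
\varphi(\mathbf y(\theta))=\max\Big\{\sum_jp_j(c^j):\ c^j\in R^j,\ \ C^-\le\sum_jc^j\le C^+\Big\}. \tag{3.2}
$$

*Proof.* Fix consumptions $c^1,\dots,c^k$ allowed on the right. By (2.1), the configurations with these group consumptions are obtained by choosing one block of consumption $c^j$ in each group, independently. A block of cardinality $N$ earns $\alpha^jc^j+\beta^jN$. The best one therefore earns $p_j(c^j)$ and can be taken of extreme cardinality. Now maximize over $c^1,\dots,c^k$. $\square$

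The right side of (3.2) is the multiple-choice pricing problem of [9, (3.6)–(3.7)].

### 3.2 Tight Constraints and Lexicographic Pricing

**Definition 2.** Given $\mathbf y^*\in\mathcal P$, let

$$
\mathcal T=\{\mathbf a\in\mathcal A:\ \mathbf a^\top\mathbf y^*=1\},\qquad
\mathcal P^u=\{\mathbf z\ge\mathbf 0:\ \mathbf a^\top\mathbf z\le1\ \ \forall\,\mathbf a\in\mathcal T\},\qquad
\mathrm{ub}=\sup_{\mathbf z\in\mathcal P^u}\mathbf b^\top\mathbf z.
$$

The direction $\mathbf y^*\to\mathbf z$ is *open* if $\mathbf y^*+t(\mathbf z-\mathbf y^*)\in\mathcal P$ for some $t\in(0,1)$.

We use a supremum because $\mathrm{ub}$ can be infinite (Appendix A.1). Pricing for $\mathcal P^u$ means maximizing $\mathbf a^\top\mathbf z$ over $\mathcal T$. The *lexicographic recursion* is (2.3) with each price $y_i$ replaced by the pair $(y_i^*,z_i)$. Pairs are added coordinatewise and compared lexicographically.

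**Proposition 2.** *Suppose $\varphi(\mathbf y^*)=1$, and let $\mathbf z\in\mathbb R^n$. For all sufficiently small $\varepsilon>0$,*

$$
\varphi(\mathbf y^*+\varepsilon\mathbf z)=1+\varepsilon\max_{\mathbf a\in\mathcal T}\mathbf a^\top\mathbf z. \tag{3.3}
$$

*The lexicographic recursion returns a configuration attaining the maximum on the right.*

*Proof.* Since $\mathcal B$ is finite, for small $\varepsilon$ the term $\varepsilon\,\mathbf a^\top\mathbf z$ cannot reverse a strict inequality between two values of $\mathbf a^\top\mathbf y^*$ on $\mathcal B$. So $\mathbf a^\top(\mathbf y^*+\varepsilon\mathbf z)$ ranks $\mathcal B$ exactly as the pairs $(\mathbf a^\top\mathbf y^*,\mathbf a^\top\mathbf z)$ do lexicographically. The top-ranked configurations are the members of $\mathcal T$ that maximize $\mathbf a^\top\mathbf z$, which gives (3.3). The lexicographic recursion makes the same comparisons as (2.3) at prices $\mathbf y^*+\varepsilon\mathbf z$, so it returns one of them. $\square$

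### 3.3 The Iterative Algorithm and Its Convergence

2IDA starts from $G=\{I\}$. At each step it solves (3.1), lifts an optimal solution $\theta^*$ to $\mathbf y^*=\mathbf y(\theta^*)$, and may compute the bound $\mathrm{ub}$ for this $\mathbf y^*$. It then stops or *splits* a group into two nonempty parts.

**Theorem 1.** *Under the assumptions of Section 2.1, the following hold for every partition $G$ and every lifted optimum $\mathbf y^*$ of (3.1).*

1. *(Exact aggregation.) A point $\theta$ is feasible for (3.1) if and only if $\mathbf y(\theta)\in\mathcal P$. Hence*
$$\mathrm{lb}_G=\max\{\mathbf b^\top\mathbf y:\ \mathbf y\in\mathcal P\cap V_G\}\le\mathrm{OPT}.$$
*The pricing problem of (3.1) is solved exactly by (3.2).*

2. *(Upper bounding.) We have $\mathrm{OPT}\le\mathrm{ub}$, and the lexicographic recursion solves the pricing problem of $\mathcal P^u$.*

3. *(Open directions and optimality.) The direction $\mathbf y^*\to\mathbf z$ is open for every $\mathbf z\in\mathcal P^u$. If $\mathrm{lb}_G=\mathrm{OPT}$, then $\mathrm{ub}=\mathrm{OPT}$. Otherwise, any $\mathbf z\in\mathcal P^u$ attaining $\mathrm{ub}$ satisfies $\mathbf b^\top\mathbf z>\mathbf b^\top\mathbf y^*$.*

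4. *(Convergence.) A split never decreases the lower bound. Whatever splits are chosen, both bounds equal $\mathrm{OPT}$ after at most $n-1$ of them.*

*Proof.* (1) By Proposition 1, the constraints indexed by $\mathcal A_G$ say that $\varphi(\mathbf y(\theta))\le1$, and (3.2) finds the one with the largest left side. The other constraints say that $\mathbf y(\theta)\ge\mathbf 0$, since an affine function is smallest at an extreme argument. The maximum exists because $\mathcal P\cap V_G$ is compact and contains $\mathbf 0$.

(2) The inclusion $\mathcal P\subseteq\mathcal P^u$ gives the bound. A small positive multiple of $\mathbf 1$ lies in $\mathcal P\cap V_G$, so $\mathrm{lb}_G>0$, and hence $0<\varphi(\mathbf y^*)\le 1$. The point $\mathbf y^*/\varphi(\mathbf y^*)$ also lies in $\mathcal P\cap V_G$, so optimality forces $\varphi(\mathbf y^*)=1$. Thus Proposition 2 applies and gives the pricing claim.

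(3) For $\mathbf z\in\mathcal P^u$ and small $\varepsilon>0$, identity (3.3) gives $\varphi(\mathbf y^*+\varepsilon\mathbf z)\le1+\varepsilon$. Therefore

$$
\frac{\mathbf y^*+\varepsilon\mathbf z}{1+\varepsilon}\in\mathcal P,
\qquad\text{and so}\qquad
\mathrm{lb}_G+\varepsilon\,\mathbf b^\top\mathbf z\le(1+\varepsilon)\,\mathrm{OPT}. \tag{3.4}
$$

The first relation says that the direction is open. If $\mathrm{lb}_G=\mathrm{OPT}$, the second gives $\mathbf b^\top\mathbf z\le\mathrm{OPT}$ for all $\mathbf z\in\mathcal P^u$, so $\mathrm{ub}=\mathrm{OPT}$. Otherwise $\mathrm{ub}\ge\mathrm{OPT}>\mathbf b^\top\mathbf y^*$.

(4) A function that is affine on a group is affine on its parts, so a split can only enlarge $V_G$. After $n-1$ splits all groups are singletons and $V_G=\mathbb R^n$. Apply (1) and (3). $\square$

The two shortcuts of [9] follow at once. The stopping test $\lceil\mathrm{lb}_G\rceil=\lceil\mathrm{ub}\rceil$ is eventually met, and the common value is then $\lceil\mathrm{OPT}\rceil$. If a relaxation of the model obtained after a split still has value $\mathrm{lb}_G$, then so does that model, by monotonicity.

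**Remark 1.** The form (2.1) is needed only for Proposition 1 and the recursion (2.3). For an arbitrary finite family $\mathcal A\subset\mathbb Z^n_+$ covering all elements, keep $\mathcal A$ in place of $\mathcal A_G$ in (3.1). The same proof then gives all of Theorem 1 except the claims about the two pricing algorithms. The reduction to $\mathcal A_G$ is false in that generality (Appendix A.2).

## 4 Linear Versus Equality Aggregation

An *exchange vector* is a vector $\mathbf e$ such that the aggregation forces $\mathbf e^\top\mathbf y=0$. This includes the vectors of [9, (4.2)], which express $y_i$ as an interpolation between the two ends of its group. The next statement is Proposition 5 of [9].

**Proposition 3.** *Under groupwise affine aggregation, adding multiples of exchange vectors to a configuration preserves its consumption. Under equality aggregation, it can violate either resource limit.*

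*Proof.* Since $\mathbf w\in V_G$, every exchange vector of the affine aggregation satisfies $\mathbf e^\top\mathbf w=0$.

For equality aggregation, take $\mathbf w=(1,2)$, $\mathbf u=(2,1)$, $C^-=C^+=2$ and $\mathbf e=(1,-1)$. Then $(2,0)-\mathbf e$ consumes $3$, and $(0,1)+\mathbf e$ consumes $1$. $\square$

## 5 Cutting-Stock Application: The Bound for One Group

In the cutting-stock problem, $C^-=0$, $C^+=C$, $0<w_i\le C$ and $\mathbf u\ge\mathbf b$. Let $K\ge\mathrm{OPT}$ be the least number of bins that hold all the items. The next statement gives Proposition 6 of [9].

**Proposition 4.** *For cutting stock with a single group, $\mathrm{lb}_G\ge(K-1)/2$. The factor $1/2$ is asymptotically tight, with respect to both $K$ and $\mathrm{OPT}$.*

*Proof.* In an optimal packing, at most one bin has load at most $C/2$, since two such bins could be merged. As $\mathbf w/C\in\mathcal P\cap V_G$, we get $\mathrm{lb}_G\ge\mathbf b^\top\mathbf w/C\ge(K-1)/2$.

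For tightness, let $m\ge1$ be an integer and take $C=2m+1$, $\mathbf w=(1,\,m+1,\,2m+1)$ and $\mathbf b=(m,m,1)$. Every $\mathbf y\in\mathcal P\cap V_G$ satisfies $my_1\le1$, $y_3\le1$ and $y_2=(y_1+y_3)/2$. Hence $\mathrm{lb}_G\le(m+5)/2$. On the other hand, $(0,1,1)\in\mathcal P$, so $K\ge\mathrm{OPT}\ge m+1$. $\square$

## 6 Conclusions and Perspectives

For the model (2.1), the correctness of 2IDA comes down to identities (3.2) and (3.3). The table shows what they replace.

| Statement in [9] | Argument in [9] | Argument here |
|---|---|---|
| Propositions 1–2, aggregated pricing | Chain of three models, dominance by sign cases, pricing derived separately | (3.2) |
| Proposition 3, open direction | Contradiction using a separating facet | (3.3) |
| Proposition 3, optimality | Basic constraints of an optimum | (3.3) |
| Proposition 4 | Tie-breaking along the recursion | The ranking behind (3.3) |
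| Proposition 5 | Expansion of the interpolation coefficients | $\mathbf w\in V_G$ |

Theorem 1 holds for every splitting rule, and so it does not distinguish good rules from bad ones. It would be interesting to know when the improving direction in (3.4) can be turned into a single split with a guaranteed gain.

## A Two Examples

### A.1 The Upper Bound Can Be Infinite

Take one group, $C^-=0$, $C^+=6$, $\mathbf w=(3,5,6)$ and $\mathbf u=\mathbf b=(2,1,1)$. On $\mathcal P\cap V_G$ we have $y_1\le1/2$, $y_3\le1$ and $y_2=(y_1+2y_3)/3$. Hence $\mathbf y^*=\mathbf w/6$.

The only configuration containing element 2 is $(0,1,0)$, and it is not tight. So $z_2$ is unbounded on $\mathcal P^u$ and $\mathrm{ub}=+\infty$. Proposition 3 of [9] starts from a maximizer over $\mathcal P^u$. Theorem 1 also covers the case where none exists.

### A.2 Conflicts Between Groups Can Invalidate the Reduction

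Side constraints such as conflicts are mentioned as a possible extension in [9, §2.1]. The reduction to $\mathcal A_G$ does not extend to all of them.

Take $C^-=0$, $C^+=5$, $\mathbf w=(1,2,4,1)$, $\mathbf u=\mathbf b=(4,2,1,1)$ and the groups $\{1,2,3\}$ and $\{4\}$. Forbid element 4 from appearing together with element 1 or element 3.

The vector $\mathbf y=(1,2,4,3)/5\in V_G$ violates only the configuration $(0,2,0,1)$. This configuration is not in $\mathcal A_G$: its first block has consumption $4$ and cardinality $2$, whereas $N^-(1,4)=1$ and $N^+(1,4)=4$. Therefore $\mathrm{lb}_G\ge\mathbf b^\top\mathbf y=3$. However,

$$\mathbf b=(0,2,0,1)+(1,0,1,0)+\tfrac34\,(4,0,0,0),$$

and these three vectors are configurations, so $\mathrm{OPT}\le11/4<\mathrm{lb}_G$.
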